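# Consistency and a window of overfitting for the nested stochastic block model at bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested degree-corrected stochastic block model (SBM) is widely used to divide a network into an unknown number of groups, and is expected to resolve up to $O(N/\ln N)$ groups among $N$ nodes. Here we analyze its posterior distribution when the network is drawn from a microcanonical SBM with $B$ groups of comparable size, and degrees between 4 and a constant. Suppose that $B^3\ln^2N=o(N)$, and that the groups are detectable, in the sense that an observer who knows the parameters can make bounded and nearly unbiased guesses of the groups of withheld nodes. We prove that a posterior sample then has the correct number of groups, degree counts and edge counts, up to $o(N)$ nodes and edges, whatever the mixing pattern. We then consider $k$-regular planted partitions with $B=N^{\beta+o(1)}$ groups ($N$ and $B$ powers of two) and a fraction $\lambda<1$ of internal edges. If $\lambda(k-1)>1$, the groups are counted correctly for $0<\beta<1/3$, and again for $3/5<\beta<1$. However, if $\lambda^3(k-1)>1$ and $2/5<\beta<3/5$, their number is overestimated by an unbounded factor. The cause is that every hierarchy makes the edge counts fluctuate like geometric variables. A small change of the prior removes the window for these networks.

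## I. Introduction

Anyone who divides a network into groups must decide how many there are. Bayesian inference of the stochastic block model (SBM) makes this decision part of the fit. A standard choice is the nested, degree-corrected, microcanonical model of Peixoto [1], which builds on Refs. [2,3]. In it, the degrees of each group come from a random histogram, and the edge counts between groups come from another SBM, recursively. The case for this recursion is that a flat prior finds at most $O(\sqrt N)$ groups, whereas the nested one reaches $O(N/\ln N)$ and is expected to remain safe from overfitting. The calculation in Ref. [1] compares a planted partition with mergers of its groups, in a network with no edges between groups. It does not locate the mass of the posterior, and it does not consider splitting the groups.

Rigorous results concern mostly other regimes. Penalized likelihoods [4–6] and posteriors with other priors [7,8] are consistent when the average degree diverges. The recent result of Ref. [6] allows it to diverge arbitrarily slowly, for a fixed number of groups. At bounded degree, a fixed number of groups can be read from the non-backtracking spectrum above the Kesten–Stigum threshold [9], and Ref. [10] obtains several evidence thresholds for flat priors. For Poisson planted partitions with a growing number of groups and known parameters, Ref. [11] shows that weak recovery is possible for $\langle k\rangle\lambda>14$ and impossible for $\langle k\rangle\lambda<1$.

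In this work we treat the nested posterior itself, with no parameter known, at bounded degree, and with a number of groups $B$ that may grow as a power of $N$. We assume degrees at least 4 and groups of comparable size, and disregard $o(N)$ nodes. We show that detectable groups are counted correctly, for any mixing pattern, when $B^3\ln^2N=o(N)$. For regular planted partitions they are also counted correctly above $B=N^{3/5}$, as soon as the internal edges percolate. Between $N^{2/5}$ and $N^{3/5}$, on the other hand, the posterior breaks up sufficiently pronounced planted groups, however small the fixed fraction of edges between them. Hence, the values of $B$ that can be inferred do not form an interval.

Several ingredients come from elsewhere. The change of measure in Sec. IV is a form of the no-hypercompression inequality [12]. The use of four neighbors in Sec. V adapts a theorem of Vandermeulen and Scott [13], by which a mixture of linearly independent distributions is determined by groups of four samples. The propagation of revealed labels in Appendix A follows Kanade, Mossel and Schramm [14]. The modified prior borrows the multinomial placement of edges from Zhang and Peixoto [15].

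We define the setting in Sec. II and state the results in Sec. III. In Sec. IV we bound the description length, and in Sec. V we rule out underfitting. These are combined in Sec. VI to prove consistency. In Sec. VII we establish the window of overfitting, and Sec. VIII contains a discussion.

## II. The nested microcanonical SBM

### A. The model

We take the model of Ref. [1], changing only the notation. The data is a multigraph $A$ with $N$ nodes, $E$ edges and degrees $\mathbf k$. A hierarchy $H$ divides the nodes into $B_1$ nonempty groups, these into $B_2$ groups, and so on until $B_L=1$. We write $b$ for the bottom partition, and $e_{tu}$ for the number of edges between its groups $t$ and $u$ (twice that if $t=u$). Group $t$ has $n_t$ nodes, total degree $e_t$, and $\eta^t_k$ nodes of degree $k$.

A *cell* is an unordered pair of groups of the same level, and is *diagonal* if the two coincide. A cell $C$ contains $m_C$ edges and, if its level is at least 2, $J_C$ cells of the level below. The joint distribution is

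$$P(A,H)=P(A|\mathbf k,\mathbf e,b)\,\prod_t\frac{\prod_k\eta^t_k!}{n_t!\,q(e_t,n_t)}\;P(\mathbf e|H)\,P(H).\tag{1}$$

The first factor is the law of a uniform pairing of the half-edges with edge counts $\mathbf e$, and $q(m,n)$ is the number of partitions of $m$ into at most $n$ parts. The edges of each cell are divided among its subcells with all count vectors equally likely,

$$P(\mathbf e|H)=\prod_{C\text{ of level}\ge2}\binom{J_C+m_C-1}{m_C}^{-1}.\tag{2}$$

Finally, with $B_0=N$, $L\le N$, and $n^l_t$ the number of members of group $t$ at level $l$,

$$P(H)=\frac1N\prod_{l=1}^L\frac{\prod_tn_t^l!}{B_{l-1}!}\binom{B_{l-1}-1}{B_l-1}^{-1}\frac1{B_{l-1}}.$$

Of this last prior we use only that

$$\sum_HP(H)\le1,\qquad P(H)\ge\frac{\prod_tn_t!}{N!}\,N^{-O(B_1+\dots+B_L)}.\tag{3}$$

Our results therefore also hold if hierarchies that differ only by their labels are counted once.

We call the half-edges of a node its *slots*, and order them cyclically. If we number the edges and their two ends at random, the network becomes a bijection between ends and slots, which we call a *wiring*. Given $\mathbf k$, $\mathbf e$ and $b$, all compatible wirings are equally likely.

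### B. The networks

The data come from a microcanonical SBM, $Q$, with $B$ groups and parameters marked by a star. The counts $\eta^{*r}_k$ are fixed, and the corresponding pairs of group and degree are assigned to the nodes uniformly at random. The matrix $\mathbf e^*$ is fixed, or random and independent of this assignment. Then $A$ is drawn from $P(A|\mathbf k,\mathbf e^*,b^*)$. We assume throughout that

$$4\le k_i\le k_{\max},\qquad n^*_r=\Theta(n)\ \text{ uniformly in } r,\qquad n=N/B,\tag{4}$$

with $k_{\max}$ constant. The symbols $\Pr$ and $\mathbb E$ refer to drawing $A$ from $Q$, and then $H$ from $P(H|A)$. The *sampled groups* are those of the bottom partition $b$. Limits are for $N\to\infty$, "w.h.p." means with probability tending to one, and $o(\cdot)$ for random quantities is meant in probability.

Our main example is the *planted partition*, with constants $k\ge4$ and $\lambda,\beta\in(0,1)$. All degrees equal $k$, and there are $B=N^{\beta+o(1)}$ groups of size $n$. To avoid rounding, $N$ and $B$ are powers of two. In each group, $h=2\lceil(1-\lambda)kn/2\rceil$ uniformly chosen slots are *external*, and the rest are *internal*. The internal slots are paired uniformly within their group, and the external ones uniformly across the network. This law is invariant under permutations of the slots of each group, so it is a microcanonical SBM with random $\mathbf e^*$.

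### C. Detectable groups

Groups that leave no trace in the network cannot be counted, so some hypothesis is needed. Ours resembles cross-validation. We *hide* each node independently with probability $\epsilon$, and call the hidden set $U$. The *view* $F$ consists of $U$, the degrees, and the wiring of the slots of the other, visible, nodes. The ends that lie in hidden slots are the *ports*. An edge is hidden if both its ends are ports.

A *rule* is a function of $F$ that assigns to every port $x$ a vector $y_x\in\mathbb R^B$. It is a guess of the basis vector $\mathbf 1_r$, where $r$ is the true group of the hidden node at $x$. Let $\bar y^*_r$ be the average of $y_x$ over the ports of true group $r$. Norms are Euclidean unless marked otherwise.

We call the groups *detectable* if there is an $\epsilon\in(0,1)$ with the following property. For every $\tau>0$ there are a constant $K$ and a list of $\exp[o(N)]$ rules with $\|y_x\|\le K$, such that w.h.p. at least one of them satisfies

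$$\sum_{v\in U}\big\|\bar y^*_{b^*_v}-\mathbf 1_{b^*_v}\big\|^4\le\tau N.\tag{5}$$

The guesses need only be right on average. The observer may know all the parameters, take unlimited time, and receive $o(N)$ bits of advice. When $B^3\le N$, each of the following is sufficient.

1. Some estimator guesses a group for every port from $F$, and w.h.p. its confusion matrix $R$ has an inverse of bounded norm. Here $R_{rs}$ is the fraction of the ports of group $r$ that receive the guess $s$. Indeed, giving these ports the row vector $\mathbf 1_sR^{-1}$ makes $\bar y^*_r=\mathbf 1_r$, and we can list all $N^{O(B^2)}$ values of $R$.
2. The network is $k$-regular, $\mathbf e^*$ is fixed, and all eigenvalues of $T_{rs}=e^*_{rs}/e^*_r$ have modulus at least a constant $\lambda$ with $\lambda^2(k-1)>1$. This is shown in Appendix B.

## III. How many groups can be counted?

Our first result places no restriction on the mixing pattern beyond detectability.

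**Theorem 1.** *Assume Eq. (4), that the groups are detectable, and that $B^3\ln^2N=o(N)$. Then the sampled groups can be relabelled, adding empty ones if needed, so that*

$$\sum_{r\le B}\sum_k|\eta^r_k-\eta^{*r}_k|+\sum_{r,s\le B}|e_{rs}-e^*_{rs}|=o(N).$$

In particular, any further groups contain $o(N)$ nodes in total. It is convenient to define $\hat B_\delta$ as the least number of sampled groups that cover $(1-\delta)N$ nodes. For fixed $B$ and small fixed $\delta>0$, Theorem 1 gives $\hat B_\delta=B$ w.h.p.

For planted partitions we can go further. Let $\zeta$ be the survival probability of a branching process with $\mathrm{Bin}(k-1,\lambda)$ offspring, and put

$$\theta_0(\lambda)=\lambda\Pr[\mathrm{Bin}(k-1,\lambda\zeta)\ge2].$$

This is positive when $\lambda(k-1)>1$, and tends to one as $\lambda\to1$.

**Theorem 2.** *Consider the planted partition with $\lambda(k-1)>1$ and $\beta\in(0,1/3)\cup(3/5,1)$, and fix $0<\theta<\theta_0(\lambda)$. The sampled groups can be relabelled so that $\sum_{r\le B}|n_r-n|=o(N)$, a fraction $\lambda+o(1)$ of the edges lie inside groups, and $b_v=b^*_v$ for at least $(\theta^2-o(1))N$ nodes. In particular, $\hat B_\delta/B\to1-\delta$ in probability.*

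In between, the conclusion is false.

**Theorem 3.** *Consider the planted partition with $\lambda^3(k-1)>1$ and $2/5<\beta<3/5$. For all fixed $\gamma>0$ and $0<\delta<(1-\lambda)/2$, w.h.p. at least $\delta N$ nodes lie in sampled groups of size less than $\gamma n$. In particular, $\hat B_\delta/B\to\infty$ in probability.*

Dirichlet process mixtures are known to miscount their components [16], a failure usually associated with tiny extra clusters. Here the superfluous groups contain a finite fraction of the network.

To repair this, let $P'(\mathbf e|H)$ be defined like Eq. (2), except that the edges of each off-diagonal cell choose their subcells independently and uniformly. The *modified prior* is $[P(\mathbf e|H)+P'(\mathbf e|H)]/2$. It lengthens no description by more than one bit.

**Theorem 4.** *With the modified prior, Theorem 1 still holds, and Theorem 2 holds for every $\beta\in(0,1)$.*

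## IV. Description length and the price of a group

### A. From the model to the data

Let $D=\mathbb E\ln[Q(A)/P(A)]$ be the expected excess description length of the model, summed over hierarchies. From now on we restrict $P$ to networks whose degrees obey Eq. (4), without renormalizing. Jensen's inequality, applied to $\exp(f)P(A)/Q(A)$, gives for any $f(A,H)$

$$\mathbb Ef\le D+\ln\sum_{A,H}P(A,H)\exp f(A,H).\tag{6}$$

Taking $f$ to be $x$ times the indicator of an event $\mathcal E$, we obtain

$$P(\mathcal E)\le\exp(-x)\quad\Longrightarrow\quad\Pr(\mathcal E)\le\frac{D+\ln2}{x}.\tag{7}$$

The event may also involve the wiring, and independent randomness such as $U$, since these have the same conditional law on both sides. Thus, whatever is sufficiently unlikely under the model does not happen to a posterior sample on the actual data.

### B. Prior for the degrees

The factor $1/q$ in Eq. (1) charges each group an amount proportional to the square root of its total degree.

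**Lemma 1.** *There is a function $\kappa$, bounded below by a positive constant and with $\kappa(x)\sim\pi\sqrt{2x/3}$, such that for the original and the modified prior*

$$\mathbb E\sum_t\kappa(e_t)\le D+O(\ln N).$$

*In particular, $\mathbb EB_1=O(D+\ln N)$.*

*Proof.* Fix $H$ and $\mathbf e$, and sum Eq. (1) over networks. Each group contributes its number of allowed degree histograms, divided by $q(e_t,n_t)$. This ratio is at most one, and also at most $\exp[-\kappa_0(e_t)]$, where

$$\kappa_0(x)=\ln q(x,\lceil x/k_{\max}\rceil)-k_{\max}\ln(x+1).$$

We have $\kappa_0(x)\sim\pi\sqrt{2x/3}$, because $\ln q(x,x)$ has this asymptotic form [17], and almost all partitions of $x$ have $O(\sqrt x\ln x)$ parts [18]. Choose $n_0$ so that $\kappa_0(x)\ge1$ for $x>n_0$, and call a group *tiny* if $n_t\le n_0$.

A tiny group must have $1\le e_t\le k_{\max}n_0$, and this has a price under $P(\mathbf e|H)$. A uniform count vector is multinomial with Dirichlet-distributed probabilities. Composing the levels, we see that both priors are mixtures of multinomial laws on the bottom cells. Each multinomial law is at most $O(\sqrt E)$ times that of independent Poisson counts with total mean $E$.

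For Poisson counts, the number of edges that touch a tiny group is Poisson. It lies in $[1,k_{\max}n_0]$ with probability at most $\exp(-2c)$, where $c\in(0,1]$ does not depend on the means. Finner's inequality [19] states that if each of a set of independent variables influences at most two events, the probability that all the events occur is at most the product of the square roots of their probabilities. Hence, with $j$ tiny groups, the constraints hold with probability $O(\sqrt E)\exp(-cj)$.

Put $\kappa(x)=c$ for $x\le k_{\max}n_0$, and $\kappa(x)=\kappa_0(x)$ otherwise. Groups that are not tiny have $\kappa(e_t)\le\kappa_0(e_t)$. Therefore $\sum_{A,H}P(A,H)\exp\sum_t\kappa(e_t)=O(\sqrt E)$, and Eq. (6) applies. ∎

### C. Prior for the edge counts

The price of the true groups is

$$S=\sum_r\pi\sqrt{2e^*_r/3}=\Theta(\sqrt{NB}).$$

We now compare it with the other costs.

**Lemma 2.**

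*(a) For either prior, $D\le S+O(B^2\ln N)$.*

*(b) For the planted partition with $\beta>3/5$, $D\le S+O((B+N^{4/5})\ln N)$.*

*(c) For the planted partition with $2/5<\beta<3/5$, $D=O(N^{4/5}\ln N)$.*

*(d) For the planted partition and the modified prior, $D\le S+O(B\ln N)$.*

*Proof.* For any joint law $Q(A,H)$ with marginal $Q(A)$, the log-sum inequality gives $D\le\mathbb E_Q\ln[Q(A,H)/P(A,H)]$. We take $b$ to be $b^*$, or, in (c), a uniformly random division of each true group into equal parts. The upper levels will be deterministic, with $\sum_lB_l=O(B_1)$. Then

$$Q(A,H)=\frac{\prod_{t,k}\eta^t_k!}{N!}\,Q(\mathbf e)\,P(A|\mathbf k,\mathbf e,b).$$

By Eq. (3) and the classical bound $q(x,x)\le\exp(\pi\sqrt{2x/3})$,

$$D\le\sum_t\pi\sqrt{2e_t/3}+O(B_1\ln N)+\mathbb E_Q\ln\frac{Q(\mathbf e)}{P(\mathbf e|H)}.\tag{8}$$

With $B_2=1$, the last term is at most $B^2\ln(E+1)$, which proves (a).

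For the planted partition, we compare $Q(\mathbf e)$ with a multinomial law $\mathrm{Mult}(\mathbf e)$, obtained by drawing $E$ edges independently. With probability $1-h/(kn)$ an edge is internal to a uniformly chosen true group, and otherwise its ends choose independent uniform true groups. Each end then chooses a uniform part of its true group.

We recover $Q(\mathbf e)$ by conditioning successively on three events: the number of internal edges equals its mean; the internal edges and the external ends are each divided evenly among the true groups; and the ends of each true group are divided evenly among its parts. Each condition selects the most likely outcome of binomial or symmetric multinomial variables. Hence $Q(\mathbf e)\le N^{O(B_1)}\mathrm{Mult}(\mathbf e)$.

Let the groups of each level have equal sizes, and be unions of true groups from level 2 upward. The ratio $\mathrm{Mult}(\mathbf e)/P(\mathbf e|H)$ is then a product over cells. A diagonal cell with $m$ edges and $J$ subcells contributes at most $\binom{J+m-1}{m}\le(E+1)^J$. In an off-diagonal cell the multinomial is symmetric, so it contributes at most

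$$\frac{m!}{J^m}\binom{J+m-1}{m}=\prod_{i<m}\Big(1+\frac iJ\Big)\le\exp\frac{m(m-1)}{2J}.$$

At level $l+1$ these cells have $J=(B_l/B_{l+1})^2$. Since the external slots are paired uniformly, $\mathbb E_Q\sum m_C(m_C-1)=O(N^2/B_{l+1}^2)$, with the sum over these cells. The step from level $l$ to $l+1$ therefore adds to Eq. (8) at most

$$O\left(\frac{N^2}{B_l^2}+\frac{B_l^2}{B_{l+1}}\ln N\right),\tag{9}$$

where the first term is absent if $B_{l+1}=1$.

Let $B'$ and $B''$ be powers of two within a factor 2 of $N^{3/5}$ and $N^{2/5}$, respectively. We start from $B_1=\max(B,B')$, halve the number of groups until it reaches $B'$, jump to $B''\le B$, and then to 1. The sum of Eq. (9) is $O((B_1+N^{4/5})\ln N)$. The first term of Eq. (8) is $S$ if $B_1=B$, and $O(N^{4/5})$ if $B_1=B'$. This proves (b) and (c).

For $P'$, the off-diagonal cells contribute a factor of one. Halving all the way from $B_1=B$ proves (d). ∎

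Note that the hierarchy used in (b) and (c) has no level near $\sqrt N$, and that in (c) it achieves this by splitting the true groups.

## V. Absence of underfitting

In this section we assume that $B,D\le N^{1-c}$ for a constant $c>0$. By Lemma 2, this holds in all four theorems. By Lemma 1 we may restrict to $B_1\le N^{1-c/2}$, so that there are only $\exp[o(N)]$ maps $\phi$ from the sampled groups to $\{1,\dots,B\}$. Such a map merges the sampled groups into *classes*. We mark with a tilde the quantities that refer to the merged partition $\tilde b=\phi\circ b$.

### A. Shuffling the ports

Condition on $H$, on the view $F$, and on the group of $b$ to which each port belongs. This fixes $\mathbf e$. Hence, under $P$, the ports of each group occupy its hidden slots in a uniformly random order, independently for different groups. We call this the *shuffle*. The same holds under $Q$ for the groups of $b^*$.

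Given a rule, every hidden slot holds a vector. A *test* $Y$ is a sum of bounded terms, each a function of four such vectors. In a node test there is one term for each hidden node, which uses its first four slots and may depend on its degree. In an edge test there is one term for each hidden edge, which uses the two slots that follow each of its ends. Let $Y[b]$ be the mean of $Y$ when the four vectors of each term are replaced by independent uniform draws from the ports of the corresponding groups of $b$.

**Lemma 3.** *Uniformly over any $\exp[o(N)]$ rules and tests with a common bound on the terms, $Y=Y[b]+o(N)$ and $Y=Y[b^*]+o(N)$. The first relation also holds for tests that depend on $b$.*

*Proof.* In a group with $j$ ports, drawing a bounded number of them with or without replacement differs by $O(1/j)$ in total variation. Two given ports fall on the same node with probability $O(1/j)$. At most $j$ terms involve this group, so the mean of $Y$ under the shuffle is $Y[b]+O(B_1)$.

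Exchanging two ports changes $Y$ by $O(1)$. Azuma's inequality, exposing one slot at a time, bounds the probability of a deviation $\xi N$ by $\exp[-\Omega(N)]$, for each fixed $\xi>0$. A union bound and Eq. (7) give the first relation. The second follows in the same way, directly under $Q$. ∎

We also need to pass from the hidden part to the whole network. The set $U$ is independent of $(A,b,b^*)$, and hiding one node affects boundedly many edges. By the bounded differences inequality, uniformly over $\exp[o(N)]$ bounded functions that do not depend on $U$,

$$\sum_{\text{hidden nodes}}=\ \epsilon\sum_{\text{nodes}}+\,o(N),\qquad\sum_{\text{hidden edges}}=\ \epsilon^2\sum_{\text{edges}}+\,o(N).\tag{10}$$

Self-loops can be ignored, since their expected number is $O(B)$. As the uniformity covers all maps $\phi$, we may afterwards choose $\phi$ depending on $U$.

### B. Four neighbors identify a group

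Let $\bar y_t$ be the average of a rule over the ports of the sampled group $t$. We show that it is usually close to a basis vector.

**Lemma 4.** *If the groups are detectable, there is a map $\phi$ such that*

$$\sum_{r,k}|\tilde\eta^r_k-\eta^{*r}_k|=o(N),\qquad\sum_r\tilde e_{rr}=\sum_re^*_{rr}+o(N),$$

*and, if $B^2=o(N)$, also $\sum_{r,s}|\tilde e_{rs}-e^*_{rs}|=o(N)$. If a rule from a list with fixed $K$ makes the sum in Eq. (5) $o(N)$, then for this rule we can also require*

$$\sum_{v\in U}\|\bar y_{b_v}-\mathbf 1_{\tilde b_v}\|^4=o(N).\tag{11}$$

*Proof.* Let $d(y)=\min_r\|y-\mathbf 1_r\|$ and

$$\psi(y)=\sum_ry_r^2(1-y_r)^2+(\|y\|^2-1)^2.$$

With constants independent of $B$,

$$\psi=O(d^2+d^4),\qquad d^4=O(\psi).\tag{12}$$

The first bound follows by expanding around the nearest basis vector. For the second, round each coordinate of $y$ to the nearer of 0 and 1, obtaining $y'$ with $\|y-y'\|\le2\sqrt\psi$. If $\psi\le1/100$, then $0.7<\|y'\|<1.3$, so $y'$ is a basis vector and $d\le2\sqrt\psi$. Otherwise $d\le1+\|y\|=O(\psi^{1/4})$.

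Fix $\tau<1$, and a rule from the list that satisfies Eq. (5). Apply Lemma 3 to the node test with terms

$$\sum_ry_{1r}y_{2r}(1-y_{3r})(1-y_{4r})+(y_1\cdot y_2-1)(y_3\cdot y_4-1).$$

These are bounded in terms of $K$ alone, and affine in each vector. Hence

$$\sum_{v\in U}\psi(\bar y_{b_v})=\sum_{v\in U}\psi(\bar y^*_{b^*_v})+o(N).$$

Let $\phi(t)$ be the index of the basis vector nearest to $\bar y_t$, chosen arbitrarily if $t$ has no ports. Equations (5) and (12) and Hölder's inequality give, w.h.p.,

$$\sum_{v\in U}d(\bar y_{b_v})^4=O(\tau^{1/2}N),\qquad\sum_{v\in U}d(\bar y_{b_v})=O(\tau^{1/8}N),\tag{13}$$

with constants independent of $K$.

Write $\odot$ for the coordinatewise product. If $\|y-\mathbf 1_r\|=d$, then $\|y\odot y-\mathbf 1_r\|_1\le2d+d^2$. Now apply Lemma 3 to the node and edge tests with terms

$$\sum_r\sigma_{r,k_v}\,y_{1r}y_{2r}\qquad\text{and}\qquad(y_1\odot y_2)^{\mathsf T}\,\Gamma\,(y_3\odot y_4).$$

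In the second, $y_1,y_2$ follow one end of the edge, and $y_3,y_4$ the other. The array $\sigma$ runs over all choices of signs. The matrix $\Gamma$ is the identity or, if $B^2=o(N)$, any symmetric matrix of signs. There are $\exp[o(N)]$ such tests, with terms bounded by $K^2$ and $K^4$.

By Eq. (13), up to $O(\tau^{1/8}N)$, the value $Y[b]$ is the sum of $\sigma_{\tilde b_v,k_v}$ over hidden nodes, or of $\Gamma_{\tilde b_u\tilde b_v}$ over hidden edges. By Eq. (5), the same holds for $Y[b^*]$ with $b^*$ in place of $\tilde b$. We use Eq. (10) and maximize over the signs. This bounds all the errors in the lemma by $O(\tau^{1/8}N)$ w.h.p., and $\tau$ is arbitrary. If a single rule serves for every $\tau$, so does a single $\phi$, and Eq. (13) gives Eq. (11). ∎

## VI. Counting the groups

Lemma 4 still allows each class to consist of many sampled groups. The concavity of the square root excludes this, whenever the degree prior is the dominant cost.

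**Lemma 5.** *In the setting of Lemma 4, suppose that $D\le(1+o(1))S$. Then all but $o(N)$ nodes lie in the sampled group of largest total degree in their class.*

*Proof.* Fix a small $\xi>0$, and call a class *matched* if $|\tilde e_r-e^*_r|\le\xi e^*_r$. By Lemma 4, there are $o(B)$ other classes, with total degree $o(N)$. Let $z_r$ be the total degree of class $r$ outside its largest group.

For all sufficiently large $x'$ and all $1\le x\le x'$, we have $\kappa(x)\ge(1-\xi)\pi\sqrt{2/3}\;x/\sqrt{x'}$. In a matched class, use this with $x'=\tilde e_r$ for the largest group, and with $x'=\tilde e_r/2$ for the others. This gives

$$\sum_{t:\,\phi(t)=r}\kappa(e_t)\ge(1-\xi)\pi\sqrt{2/3}\left[\sqrt{\tilde e_r}+(\sqrt2-1)\frac{z_r}{\sqrt{\tilde e_r}}\right].$$

Let $z$ be the sum of $z_r$ over the matched classes. Since $S=\Theta(N/\sqrt n)$, w.h.p.

$$\sum_t\kappa(e_t)\ge\left(1-3\xi+c'z/N\right)S,$$

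with $c'>0$ independent of $\xi$. The left side is nonnegative, and by Lemma 1 its mean is at most $(1+o(1))S$. Thus $\mathbb Ez/N\le3\xi/c'+o(1)$, and we let $\xi\to0$. ∎

*Proof of Theorem 1.* The condition on $B$ says that $B^2\ln N=o(S)$. By Lemma 2(a), Lemmas 4 and 5 apply. Give the label $r$ to the largest group of class $r$. Removing the other groups changes the counts $\tilde\eta$ and $\tilde{\mathbf e}$ by $o(N)$ in total. ∎

For the planted partition we use the following construction, proved in Appendix A.

**Lemma 6.** *Let $\lambda(k-1)>1$ and $0<\theta<\theta_0(\lambda)$, and let $\epsilon$ be small enough. There is a labelling $g$ of some of the ports by elements of $\{1,\dots,B\}$, with these properties.*

*(i) It depends only on $F$, $b^*$, the true groups of the ports, and independent randomness.*

*(ii) The label of a port, if any, is the true group at the other end of its edge.*

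*(iii) The fraction of the ports of true group $r$ that have the label $r$ is always at most $\theta$. It is $\theta-o(1)$ for all but $o(B)$ groups.*

*(iv) W.h.p., $g$ is given by one of a fixed list of $\exp[o(N)]$ functions of $F$. If $\lambda^3(k-1)>1$ and $2/5<\beta<3/5$, the list can be taken of size $\exp(N^{4/5+o(1)})$.*

Put $y_x=\mathbf 1_{g(x)}/\theta$, and $y_x=0$ for unlabelled ports. Every true group has at least $\epsilon n/2$ hidden nodes, except with probability $B\exp[-\Omega(n)]$. By (ii), the coordinate $s\ne r$ of $\bar y^*_r$ is then $O(e^*_{rs}/n)$. Moreover,

$$\mathbb E\sum_{s\ne r}(e^*_{rs})^2=O(n+n^2/B)=o(n^2).$$

Together with (iii), this makes the sum in Eq. (5) $o(N)$, with $K=1/\theta$. So the groups are detectable, and Eq. (11) holds for this rule.

Call a node *misleading* if two of its edges lead to the same true group, different from its own. The expected number of such nodes is $O(N/B)$.

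*Proof of Theorems 2 and 4.* We have $S=N^{(1+\beta)/2+o(1)}$. Hence $D\le(1+o(1))S$ follows from Lemma 2(a) if $\beta<1/3$, from Lemma 2(b) if $\beta>3/5$, and from Lemma 2(d) for the modified prior and any $\beta<1$. Lemmas 4 and 5 then give the group sizes and the fraction of edges inside groups.

For the overlap, count the hidden nodes $v$ whose first two slots both hold the label $\tilde b_v$. By Lemma 3, applied for every $\phi$, and Eq. (11), there are $\theta^2|U|+o(N)$ of them. Those that are not misleading have $\tilde b_v=b^*_v$. Equation (10) and Lemma 5 give the claim. Finally, the proof of Theorem 1 applies to the modified prior without change. ∎

## VII. The window of overfitting

### A. Nested edge counts are geometric

Ref. [1] relates the flat prior to independent geometric edge counts. A similar representation holds for every hierarchy, whatever its shape.

**Lemma 7.** *For every $H$, the law of Eq. (2) is at most $3(E+1)$ times a mixture of laws under which the counts in the bottom cells are independent geometric variables.*

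*Proof.* Give each cell of level at least 2 an independent variable $\omega_C\sim\mathrm{Beta}(1,J_C-1)$, with $\omega_C=1$ if $J_C=1$. Its $m$th moment is $\binom{J_C+m-1}{m}^{-1}$. For a bottom cell $C$, let $x_C$ be the product of these variables over the cells above it. Then Eq. (2) is the mean of $\prod_Cx_C^{m_C}$, where the product is over bottom cells. It is therefore a mixture of the laws $\prod_Cx_C^{m_C}/G_E(x)$, where $G_j(x)$ is the sum of all monomials of degree $j$.

Such a law is unchanged when $x$ is rescaled, so we may assume $G_{E+1}/G_E=E/(E+1)$. Since $G_{E+1}\ge x_CG_E$, every $x_C$ is then less than one. The law is that of independent geometric counts, with probabilities $(1-x_C)x_C^m$, conditioned on their total being $E$.

The distribution $p_j\propto G_j$ of the total is log-concave, being a convolution of geometric distributions. Thus $p_j\le p_E[E/(E+1)]^{j-E}$ for all $j\ge0$. Summing over $j$ gives $1\le3(E+1)p_E$. ∎

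A geometric variable with a small mean equals 2 about twice as often as a Poisson variable with the same mean. The model therefore predicts too many pairs of edges between the same two classes, unless the edges between two classes are spread over many cells. We now count these pairs in two ways.

### B. Probing the edges between classes

We turn to the proof of Theorem 3. We may assume $\gamma\le1$. Call a sampled group *large* if it has at least $\gamma n$ nodes. Let $\chi$ be the indicator of the event that fewer than $\delta N$ nodes lie outside large groups. We must show that $\mathbb E\chi\to0$.

Fix $\alpha$ with $4/5<\alpha<\min(2\beta,2-2\beta)$, and put

$$\Delta=N^\alpha,\qquad M=B\sqrt\Delta.$$

Then $\Delta=o(M)$ and $M=o(N)$. Take $\theta$, $\epsilon$ and $g$ from Lemma 6, and $\phi$ from Lemma 4, satisfying Eq. (11). By Lemmas 1 and 2(c), we may restrict to $B_1\le N^{4/5}\ln^2N$. Then $D$, $B_1\ln N$ and the logarithm of the size of the list are all $o(\Delta)$.

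Consequently, a bound $\exp[-\Omega(\Delta)]$ under $P$ survives a union over the list, the maps $\phi$ and the subsets of sampled groups. By Eq. (7), the resulting event does not occur, w.h.p. In such bounds we may restrict $P$ to $k$-regular networks.

Fix $0<\xi<1/40$. A sampled group $t$ is *good* if it has at least $\ln N$ hidden nodes, and at least a fraction $(1-\xi)\theta$ of its ports have the label $\phi(t)$. By Eq. (11) and the bound on $B_1$, all but $o(N)$ hidden nodes lie in good groups.

Independently of everything else, we *mark* each edge with probability

$$p=\frac{M}{\epsilon^2(1-\lambda)E}.$$

A *probe* is a marked hidden edge that joins good groups of different classes. By Lemma 4 and Eq. (10), there are $(1+o(1))M$ probes. If $\chi=1$, at most $k\delta N=2\delta E$ edges touch a group that is not large. Thus, for a fixed $0<w<1-2\delta/(1-\lambda)$, w.h.p. at least $\chi wM$ probes join two large groups.

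### C. What the model predicts

Let $Z_{rs}$ be the number of probes between classes $r<s$, and let $W=\sum_{r<s}\lfloor Z_{rs}/2\rfloor$. We claim that w.h.p.

$$W\ge(1+\gamma^2w^2\chi-20\xi)\Delta.\tag{14}$$

Fix $H$, $U$, a map $\phi$, and a set of groups to play the role of the good ones. Under $P$, given the groups of all ends, the ports of a group with $u_t$ hidden nodes are a uniform subset of $ku_t$ of its $kn_t$ ends. This is the law of independent selection with probability $u_t/n_t$, conditioned on an event of probability at least $1/(kn_t+1)$. Independent thinning of a geometric variable gives a geometric variable. By Lemma 7, at the cost of a factor $N^{O(B_1)}$, we may thus assume that the numbers of probes in the bottom cells are independent and geometric, with arbitrary means $a_C$.

For $w'\in\{0,w\}$, consider the event that there are at least $(1-\xi)M$ probes, that at least $w'M$ of them join large groups, and yet $W<(1+\gamma^2w'^2-20\xi)\Delta$. It is enough to bound its probability by $\exp[-\Omega(\Delta)]$, uniformly in the means. Note that $W<2\Delta$ on this event.

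The $Z_{rs}$ are independent. Let $a_{rs}$ be their means, and call a pair of classes *heavy* if $a_{rs}>\xi$, and *light* otherwise. A heavy pair has $Z_{rs}\ge2$ with probability at least some $c_\xi>0$. If there are more than $4\Delta/c_\xi$ heavy pairs, the Chernoff bound gives what we need.

Otherwise, on our event, the heavy pairs contain at most $4\Delta/c_\xi+2W=o(M)$ probes. The light pairs then contain at least $(1-2\xi)M$ probes, of which at least $(w'-\xi)M$ join large groups. By the Chernoff bound for geometric variables with means at most one, this has probability $\exp[-\Omega(M)]$, unless

$$\sum_{\text{light}}a_{rs}\ge(1-3\xi)M,\qquad{\sum_C}'a_C\ge(w'-2\xi)M.\tag{15}$$

The primed sum is over the cells between large groups that belong to light pairs. So we may assume Eq. (15).

For a light pair, with $x_C=a_C/(1+a_C)$ and $C$ running over its cells, the probability that $Z_{rs}=2$ is

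$$\frac12\Big[\Big(\sum_Cx_C\Big)^2+\sum_Cx_C^2\Big]\prod_C(1-x_C)\ \ge\ \frac{1-3\xi}2\Big[a_{rs}^2+\sum_Ca_C^2\Big].$$

There are at most $B^2/2$ pairs of classes, and at most $B^2/(2\gamma^2)$ cells between distinct large groups. Recall that $M^2/B^2=\Delta$. By the Cauchy–Schwarz inequality and Eq. (15), the expected number of pairs with $Z_{rs}=2$ is at least

$$(1-3\xi)\left[(1-3\xi)^2+\gamma^2\max(w'-2\xi,0)^2\right]\Delta\ \ge\ (1+\gamma^2w'^2-16\xi)\Delta.$$

A last Chernoff bound proves Eq. (14).

The count $W$ refers to the sampled classes, and we must make it visible in the network. We say that a port *reads* $r$ if the two slots following its own hold ports with the label $r$.

Under $P$, condition on $H$, $F$, the marks and the sampled groups of the ports, and fix a member of the list and a map $\phi$. This determines the good groups and the probes. Choose $W$ disjoint pairs of probes, with the two probes of each pair joining the same two classes. A pair is *confirmed* if each of its four ends reads its own class. Since these ends belong to good groups, this has probability at least $(1-\xi)^8\theta^8-O(1/\ln N)$ under the shuffle.

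We use McDiarmid's inequality [20] in the following form. Let $X'\ge0$ be a function of independent uniform permutations. Suppose that a transposition changes it by $O(1)$, and that whenever $X'\ge s$, this is certified by $O(s)$ values of the permutations. Then, as its mean $\mu$ diverges, the probability that $X'$ falls short of $\mu$ by a fixed fraction is $\exp[-\Omega(\mu)]$.

The number of confirmed pairs satisfies these conditions, since twelve slots certify a pair. If $W\ge\Delta/2$, it is therefore at least $(1-9\xi)\theta^8W$, except with probability $\exp[-\Omega(\Delta)]$. By the union bound, Eq. (7) and Eq. (14), this holds w.h.p. for the posterior sample.

Now let $X$ be the number of unordered pairs of marked hidden edges that join the same two distinct *true* groups, and whose four ends read their true groups. By Lemma 6(ii), every confirmed pair with no end at a misleading node is counted in $X$. The confirmed pairs are disjoint, and the expected number of misleading nodes is $O(N/B)=o(\Delta)$. Hence

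$$\mathbb EX\ge\theta^8\left[1+\gamma^2w^2\,\mathbb E\chi-O(\xi)-o(1)\right]\Delta,\tag{16}$$

with an absolute constant in $O(\xi)$.

### D. What the network contains

The variable $X$ does not involve the posterior, so we can bound its mean directly. The expected number of pairs of edges that join the same two distinct true groups is

$$\binom B2\frac{2\binom h2^2}{(hB-1)(hB-3)}=(1+o(1))\frac{(1-\lambda)^2E^2}{B^2}.$$

Pairs that share a node contribute a fraction $O(1/n)$ of this. So the expected number of pairs in which both edges are marked and hidden is

$$(1+o(1))\,p^2\epsilon^4(1-\lambda)^2E^2/B^2=(1+o(1))\Delta.$$

By Lemma 6(i), the shuffle of the true groups leaves $g$ unchanged. By Lemma 6(iii), it makes the four ends of such a pair read their true groups with probability at most $\theta^8+o(1)$. This uses that every true group has at least $\epsilon n/2$ hidden nodes, and the contrary event contributes $o(1)$ to the mean. Therefore

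$$\mathbb EX\le(\theta^8+o(1))\Delta.$$

Comparing with Eq. (16) gives $\limsup\mathbb E\chi=O(\xi)/(\gamma w)^2$. Since $\chi$ does not depend on $\xi$, we conclude that $\mathbb E\chi\to0$.

For the last claim of Theorem 3, apply this with some $\delta'$ between $\delta$ and $(1-\lambda)/2$. Then w.h.p. $\hat B_\delta\ge(\delta'-\delta)B/\gamma$, for every fixed $\gamma>0$. ∎

## VIII. Discussion

The two deep priors of the nested SBM pull in opposite directions. The degree prior was introduced to accommodate heterogeneous degrees, but it also charges $\Theta(\sqrt n)$ for a group of size $n$, and this is what excludes superfluous groups in our consistency proofs. The prior for the edge counts cannot describe edges that are spread evenly between groups, and it is least suited to them when there are about $\sqrt N$ groups. Near that scale it becomes cheaper to split the groups, so that the excess fluctuations average out. For the planted partitions of Theorem 3, the exponent $3/5$ at which this ends is sharp, by Theorem 2. It follows that an excess of groups in posterior samples need not indicate that the network deviates from an SBM.

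Several questions remain open. For the original prior we have not settled the range $1/3\le\beta\le2/5$, the point $\beta=3/5$, or the window when $\lambda^3(k-1)\le1$. Nor have we determined the size of the excess within the window. Theorem 1 concerns the parameters, and we bound the number of correctly labelled nodes only for planted partitions. Our proofs need degrees that are bounded and at least 4, and leave room for small groups on $o(N)$ nodes. Lastly, all results concern the bottom level of exact posterior samples. They make no claim about the hierarchy of minimum description length, or about the mixing time of any algorithm.

## Appendix A: Labelling the ports of a planted partition

Here we prove Lemma 6. Put $\lambda'=\lambda(1-\epsilon)$ and $\mu=\lambda'(k-1)$. Choose $\epsilon$ so that $\mu>1$ and $\theta<\theta_0(\lambda')$. In general we take $\rho=1/\ln^2N$. For the second claim of (iv) we take $\rho=N^{-1/5}$, and require also $\mu^3\ge(k-1)^2$, which is possible when $\lambda^3(k-1)>1$. Let $\ell$ be the least integer with $\rho\mu^\ell\ge\ln N$.

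Make each node a *seed*, independently with probability $\rho$. A label $s$ is *proposed* for a visible node $v$ if there are two paths of length $\ell$ from $v$ through visible nodes, disjoint apart from $v$, that end at seeds of true group $s$. If any label is proposed for $v$, we give the label $b^*_v$ to every port whose edge leads to $v$. Then, for each $r$, we erase the label $r$ from the ports numbered above a cutoff. We take the largest cutoff for which at most a fraction $\theta$ of the ports of group $r$ keep this label. Properties (i) and (ii), and the upper bound in (iii), hold by construction.

For the rest of (iii), take two slots at distinct nodes of a group $r$. From each, explore along internal edges and through visible nodes, to depth $\ell+1$. Compare this with two independent branching processes, in which each slot leads to a new node with probability $\lambda'$. Their expected size is $O(\rho^{-1}\ln N)$. This is $o(\sqrt n)$ for both choices of $\rho$, where the second uses $\beta<3/5$. In $j$ steps, repeated nodes and sampling without replacement cause a discrepancy with probability $O(j^2/n)$. Hence the explorations can be coupled with the branching processes w.h.p.

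A surviving branch has of order $\mu^\ell$ nodes at depth $\ell$ [21], and so w.h.p. has a seed there. Thus, with probability tending to $\epsilon\theta_0(\lambda')$, a given slot is hidden and leads by an internal edge to a node for which $r$ is proposed along internal paths. These events are asymptotically independent for the two slots. By Chebyshev's inequality, w.h.p. more than a fraction $\theta$ of the ports of group $r$ have the label $r$ before the erasure. By symmetry and Markov's inequality, this holds for all but $o(B)$ groups, which proves (iii).

For (iv), note that $g$ can be computed from $F$ given three pieces of advice: the seeds with their true groups; the nodes for which a wrong label is proposed, with their true groups; and the $B$ cutoffs. Each item takes $O(\ln N)$ bits, and there are $O(\rho N)$ seeds w.h.p.

To count the wrong proposals, specify two paths from $v$ by their outgoing slots, in $O((k-1)^{2\ell})$ ways, and expose one after the other. If the first ends in a group $s\ne b^*_v$, the second must enter $s$ along an external edge. This has conditional probability $O(\ell/B)$. So the expected number of nodes with a wrong proposal is

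$$O\!\left(N\rho^2(k-1)^{2\ell}\,\ell/B\right).$$

For $\rho=1/\ln^2N$ this is $N^{1-\beta+o(1)}$, and w.h.p. the advice has length $o(N)$. For $\rho=N^{-1/5}$ we use $(k-1)^{2\ell}\le\mu^{3\ell}=O(\rho^{-3}\ln^3N)$, and obtain at most $N^{6/5-\beta+o(1)}=o(N^{4/5})$. The advice then has length $N^{4/5+o(1)}$ w.h.p. ∎

## Appendix B: Detectability for arbitrary mixing patterns

Here we verify condition 2 of Sec. II C, using the martingale of Kesten and Stigum [21]. Choose $\epsilon$ so that $\mu=(1-\epsilon)(k-1)$ satisfies $\mu\lambda^2>1$. The matrix $T$ is similar to a symmetric one through a diagonal matrix of bounded condition number. Hence $\|T^{-j}\|=O(\lambda^{-j})$.

Take seeds with density $\rho=1/\ln^2N$. Their identities and true groups form the advice, which has length $o(N)$ w.h.p. Let $\ell$ be the least positive integer with $\rho(\mu\lambda^2)^\ell\ge1$, and let $\mu_j=(1-\epsilon)\mu^{j-1}$. For a port $x$, define the row vector

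$$y_x=\frac1{\rho\mu_\ell}\sum_v\mathbf 1_{b^*_v}T^{-\ell}.$$

The sum is over the non-backtracking walks of length $\ell$ that start along the edge of $x$, continue through visible nodes, and end at a seed $v$. We reset $y_x$ to zero if its norm exceeds $K$.

These walks visit $(\ln N)^{O(1)}$ nodes, while $n\ge N^{2/3}$. So, uniformly in $r$, the explorations from two slots at distinct nodes of group $r$ can be coupled w.h.p. with independent trees, along which the groups evolve with transition matrix $T$.

On such a tree, let $V_j=\mu_j^{-1}\sum_v\mathbf 1_{b^*_v}T^{-j}$, summed over all nodes reached at depth $j$. This is a martingale with mean $\mathbf 1_r$. The children of different nodes are conditionally independent, so its increments have second moment $O((\mu\lambda^2)^{-j})$, which is summable. Keeping only the seeds and dividing by $\rho$ adds $O(\rho^{-1}(\mu\lambda^2)^{-\ell})=O(1)$ to the second moment.

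Before the reset, $y_x$ therefore has mean $\mathbf 1_r$ and a bounded second moment on the tree. The reset changes its mean by $O(1/K)$. The reset vectors are bounded, so the coupling and Chebyshev's inequality give $\|\bar y^*_r-\mathbf 1_r\|=O(1/K)$ w.h.p., uniformly in $r$. The exceptional groups contain $o(N)$ nodes. Hence Eq. (5) holds for $K$ large enough. ∎
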